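# Sharp Compute–Accuracy Limits for Networks of Conditional Perceptrons

Claude

*Autonomous unpublished manuscript*

## Abstract

Magnitude pruning and early exit both save computation by leaving weights unused. We ask how many weights of a random sign network can be left unread by an arbitrary adaptive algorithm that knows all weight magnitudes. For a deep Gaussian network with $N$ neurons, the answer is an all-or-nothing law at the fraction $c_\star(\log N)^{-1/3}$, where $c_\star=6^{1/3}\Gamma(5/6)\pi^{-5/6}\approx0.790$. Just below this fraction, a network of multi-exit conditional perceptrons reproduces every activation with high probability. Just above it, no algorithm predicts the output bit asymptotically better than a coin. The same constant gives the optimal average saving at small error $\delta$ for one neuron, $c_\star(\log\frac1\delta)^{-1/3}$, and for one hidden layer, $c_\star(\log\log\frac1\delta)^{-1/3}$. If the magnitudes are not known in advance, the deep threshold drops to $1/(2\log N)$.

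## 1 Introduction

The cost of neural inference is dominated by inner products, and many of their terms have no effect on the final decision. Pruning discards small terms once for all inputs. Conditional computation decides what to discard while the input is being processed.

Koyuncu (2026) combined these mechanisms in the *conditional perceptron*, a sign neuron that sums its largest weights first and uses the others only if the partial sum is close to zero. That work bounds the neuron's excess error by a power of the compute gap, which is the fraction of computation saved. It also shows that static pruning errors accumulate rapidly in deep sign networks. Its adaptive networks, however, exit between layers, and its tradeoffs are achievability bounds.

This suggests a question. **How much can be saved when every neuron of a deep network is a conditional perceptron, and can any other way of skipping weights do better?** We answer it by counting the weights that an algorithm reads. Our contributions are as follows.

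- **Adaptive neurons.** At compute gap $\epsilon$, the smallest probability of disagreeing with the full neuron is $\exp(-(c_\star^3+o(1))/\epsilon^3)$.
- **Static networks.** In a deep sign network of width $m$, magnitude pruning at rate $m^{-1/5}$ already makes the output asymptotically uncorrelated with the original.
- **Adaptive networks of fixed depth.** The error can be made doubly exponentially small in $1/\epsilon^3$. For one hidden layer we prove a matching converse, including the constant.
- **Adaptive networks of large depth.** Our main result locates a sharp threshold at $\epsilon=c_\star(\log N)^{-1/3}$. Conditional perceptrons are lossless below it. Every algorithm fails above it, including those that look ahead to later layers or make several passes.

Sorted accumulation with several exits is a known procedure (Luquet de Saint-Germain et al., 2026). To our knowledge, the sharp tradeoffs and the converses are new.

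Sections 2 and 3 treat one neuron, Sections 4 and 5 treat networks, and Section 6 concludes. The appendices contain the proofs and a discussion of related work.

## 2 Static Neurons

Let $w\in\mathbb R^m$ have independent $\mathcal N(0,1/m)$ entries, let $x\in\{\pm1\}^m$ be a known input, and put $f=\operatorname{sgn}(w^\top x)$.

A *scheme* is a randomized algorithm that reads weights one at a time and returns $\hat f\in\{\pm1\}$. Each choice may depend on everything seen so far, and all other computation is free. The *compute gap* $Q$ is the fraction of weights left unread. The *error* is $\mathbb P(\hat f\ne f)$, taken over the weights and the scheme's coins. We consider two access models.

- In the **sorted model**, all magnitudes are given in advance, and a read reveals a sign.
- In the **unsorted model**, nothing is given in advance, and a read reveals a weight.

A multiply–accumulate operation requires a read, so our converses also bound arithmetic savings. The schemes we construct save the same fraction of arithmetic as of reads, to first order.

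One-shot magnitude pruning is the scheme that never reads the smallest fraction $q$ of the weights. It asymptotically retains a fraction $\tau_q$ of the squared norm (Koyuncu, 2026, Corollary 2.2), and $1-\tau_q\sim\pi q^3/6$ as $q\to0$. Its error is therefore $\pi^{-1}\arccos\sqrt{\tau_q}\sim q^{3/2}/\sqrt{6\pi}$. In either model, the least variance left by a small unread fraction $q$ is about $\kappa q^r$, where

$$
(\kappa,r)=(\pi/6,\,3)\ \text{ (sorted)},\qquad(\kappa,r)=(1,1)\ \text{ (unsorted)}.
$$

All limits below are taken as $m\to\infty$. The target error $\delta$ may vanish arbitrarily slowly, so the results also cover the limit in which $m\to\infty$ first and $\delta\to0$ second. We write $Z$ for a standard Gaussian variable and $\Phi$ for its distribution function.

## 3 Adaptive Neurons

### 3.1 Conditional perceptrons with many exits

Read the weights in order of decreasing magnitude, or in index order in the unsorted model. Let $P$ be the current partial sum and $s^2$ the variance of the unread part. Whenever the number of unread weights is a positive multiple of $\lceil\sqrt m\rceil$, test whether

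$$
|P|>\sqrt{2\Lambda}\,s. \tag{1}
$$

Return $\operatorname{sgn}P$ at the first success, or once all weights are read. We call this the conditional perceptron of *level* $\Lambda$. It makes at most $\sqrt m$ comparisons.

Near the end of the sum, $P$ is close to the full field, which is standard Gaussian. The exit should then occur when $Z^2\approx2\Lambda\kappa q^r$. This motivates the definition

$$
q_\star(\Lambda)\triangleq\mathbb E\Big(\frac{Z^2}{2\kappa\Lambda}\Big)^{1/r}=
\begin{cases}c_\star\Lambda^{-1/3}&\text{(sorted)},\\[2pt] 1/(2\Lambda)&\text{(unsorted)}.\end{cases}\tag{2}
$$

Here we used $\mathbb E|Z|^{2/3}=2^{1/3}\Gamma(5/6)/\sqrt\pi$.

### 3.2 The optimal tradeoff

Let $\epsilon_0(\delta)$ be the supremum of $\mathbb EQ$ over all schemes with error at most $\delta$.

**Theorem 3.1.** *Suppose that $\delta\to0$ and $\log(1/\delta)=m^{o(1)}$. In both models,*

$$
\epsilon_0(\delta)=(1+o(1))\,q_\star\big(\log(1/\delta)\big),
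$$

*and the conditional perceptron of level $\log(1/\delta)$ attains this gap. The sorted formula also holds if $w$ is known and uniform on the unit sphere, $x\sim\mathcal N(0,I_m)$, and each read reveals a coordinate of $x$.*

The last case includes the student–teacher setting of Koyuncu (2026), since the max-margin student has a uniformly distributed direction. Excess generalization error is at most the disagreement probability. It is therefore at most $\exp(-(c_\star^3-o(1))/\epsilon^3)$ at gap $\epsilon$, where $c_\star^3\approx0.493$.

For an imperfect student, the single-exit bound in Theorem 3.1 of that paper is polynomial in $\epsilon$. For a perfect student, optimizing that bound over the pruning rate gives the same order as ours, with constant $1/(8\pi e)\approx0.015$.

## 4 Static Networks

Let $W^{(1)},\dots,W^{(L)}\in\mathbb R^{m\times m}$ and $y\in\mathbb R^m$ have independent $\mathcal N(0,1/m)$ entries. For a fixed input $a^{(0)}\in\{\pm1\}^m$, define

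$$
a^{(\ell)}=\operatorname{sgn}\big(W^{(\ell)}a^{(\ell-1)}\big),\qquad f=\operatorname{sgn}\big(y^\top a^{(L)}\big).
$$

There are $N=mL$ hidden neurons. A scheme receives $a^{(0)}$ and $y$ for free and may read the $mN$ hidden weights in any order. Now $Q$ is the unread fraction of these weights, and $\epsilon_L(\delta)$ is the supremum of $\mathbb EQ$ at error at most $\delta$.

We call the network *deep* if

$$
\log L=m^{o(1)}\qquad\text{and}\qquad\frac{L\,q_\star(\log N)}{\log\log N}\to\infty. \tag{3}
$$

In the sorted model, this includes every depth from $\sqrt{\log m}$ to any fixed power of $m$.

**Proposition 4.1.** *Assume (3) in the sorted model. A scheme that leaves the $\lceil m^{4/5}\rceil$ smallest weights of every first-layer neuron unread has error $1/2+o(1)$.*

Neuronwise magnitude pruning therefore fails at every rate $q\ge m^{-1/5}$, with or without renormalization.

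## 5 Adaptive Networks

### 5.1 Fixed depth

**Theorem 5.1.** *Fix $L\ge1$, and suppose that $\delta\to0$ and $1/\delta=m^{o(1)}$. In both models,*

$$
\epsilon_L(\delta)\ge(1-o(1))\,q_\star\big(\log\log(1/\delta)\big)\cdot\frac1L\sum_{j=0}^{L-1}2^{-j/r}. \tag{4}
$$

*For one hidden layer this is tight: $\epsilon_1(\delta)=(1+o(1))\,q_\star(\log\log(1/\delta))$.*

With one hidden layer and sorted weights, the optimal error is thus

$$
\exp\big(-\exp\big((c_\star^3+o(1))/\epsilon^3\big)\big).
$$

The two exponentials come from two kinds of exit. Exits inside the neurons make the noise in the output score exponentially small. A second exit, based on that score, converts this noise level into a Gaussian tail probability. The factors $2^{-j/r}$ arise because each sign layer takes the square root of the incoming error rate.

### 5.2 Large depth

**Theorem 5.2.** *Assume (3) in either model. Write $q_\star=q_\star(\log N)$ and fix $\alpha\in(0,1)$.*

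*(a) There is a scheme that has $Q\ge(1-\alpha)q_\star$ on every run and computes all $N$ activations correctly with probability at least $1-N^{-c}$ for large $m$. Here $c=c(\alpha)>0$.*

*(b) For every fixed $A>0$, uniformly over all schemes,*

$$
\Big|\mathbb E\big[\hat f f\,\mathbf 1\{Q\ge(1+\alpha)q_\star\}\big]\Big|=O\big((\log N)^{-A}\big).
$$

*In particular, a scheme that always has $Q\ge(1+\alpha)q_\star$ has error $1/2+o(1)$.*

The scheme in (a) is one forward pass of conditional perceptrons, each with level slightly above $\log N$. Both ingredients of the conditional perceptron matter. Magnitude pruning alone fails at a polynomially small gap, and adaptivity alone reaches $1/(2\log N)$. Together they reach $c_\star(\log N)^{-1/3}$.

Sensitivity to one wrong neuron does not by itself prove (b). The scheme needs only one output bit, and about half of all single-neuron flips leave that bit unchanged. It could inspect later layers and try to leave only harmless neurons undecided.

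Our proof has two stages. A change of measure shows that a scheme that predicts $f$ beyond the threshold must also predict many counterfactual outputs, each obtained by flipping one neuron. Two matrices indexed by pairs of neurons then turn out to have small operator norm. This rules out predicting so many counterfactuals while also skipping weights in later layers. The norm bounds hold for all sets of neurons at once, so they apply however the scheme chooses those sets.

The theorem also determines the tradeoff under an average budget.

**Corollary 5.3.** *Assume (3), and let $\delta\le1/2$ satisfy $1/\delta=N^{o(1)}$. Then*

$$
\epsilon_L(\delta)=2\delta+(1-2\delta)q_\star+o(q_\star).
$$

The optimal curve is asymptotically a straight line, attained by choosing at random between lossless evaluation and guessing.

## 6 Conclusions

**Scope of the model.** The converses cover every mask computed from magnitudes, including global and semi-structured masks. They also cover every exit or routing rule computed from the weights already read. They do not cover exit heads or tables trained on the signed weights, since these carry information about weights that the scheme has not read. The results concern random sign networks. They are asymptotic, and we report no experiments.

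**Summary and open problems.** The single function $q_\star$ gives the optimal saving for a neuron, for one hidden layer, and for a deep network. Its argument is $\log(1/\delta)$, $\log\log(1/\delta)$ and $\log N$, respectively. We have not proved that (4) is tight for fixed $L\ge2$. The lower bound on depth in (3) is necessary up to the factor $\log\log N$ (Appendix C.4), and we do not know whether that factor can be removed.

## A Proofs of Results on Neurons

### A.1 Auxiliary results

Throughout the appendices, $m$ is large, $\Lambda\to\infty$, $\Lambda=m^{o(1)}$, and

$$
\beta\triangleq\Lambda^{-2}=o(q_\star(\Lambda)).
$$

A quantity is *negligible* if it is $O(\Lambda^{-A})$ for every fixed $A$, uniformly over schemes. Examples are $m^{-c}$ and $e^{-c\Lambda}$. An event is negligible if its probability is. The letters $c,C$ denote positive constants.

Let $\mathcal T$ be the $\sigma$-field generated by the scheme's free information, its coins, and the positions and values it reads. Whether a given transcript occurs depends only on the information in that transcript. Given $\mathcal T$, the unread weights are therefore independent. They have fair signs in the sorted model and law $\mathcal N(0,1/m)$ in the unsorted model. Conditioning further on some rows does not change the law of the other rows.

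Call $w\in\mathbb R^m$ *regular* if $\max_j|w_j|\le m^{-2/5}$ and the empirical distribution function of the numbers $\sqrt m|w_j|$ is uniformly within $m^{-1/4}$ of $G(t)=\mathbb P(|Z|\le t)$. By Gaussian tails and the Dvoretzky–Kiefer–Wolfowitz inequality, a row is irregular with probability at most $2me^{-m^{1/5}/2}+2e^{-2\sqrt m}$. In the unsorted model, we declare every row of hidden weights regular.

We use two classical results. Let $X_i$ be independent and centered, with $|X_i|\le b$, sum $R$, and total variance $s^2$.

- **Berry–Esseen inequality.** We have $\sup_t|\mathbb P(R\le ts)-\Phi(t)|\le Cb/s$.
- **Kolmogorov's lower bound** (Ledoux and Talagrand, 1991, Lemma 8.1). For every $\gamma>0$ there are $C_\gamma,c_\gamma>0$ such that $\mathbb P(R>ts)\ge e^{-(1+\gamma)t^2/2}$ whenever $C_\gamma\le t\le c_\gamma s/b$.

**Lemma A.1.** *Condition on $\mathcal T$. Suppose that a row has a set $S$ of $\theta m>0$ unread positions. Fix $a\in\{\pm1\}^m$, and let $R=\sum_{j\in S}w_ja_j$ have variance $s^2$. Then $R$ is symmetric and the following hold, with (b)–(d) requiring a regular row.*

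*(a) $\mathbb P(R\ge ts)\le e^{-t^2/2}$ for $t\ge0$.*

*(b) $s^2\ge\kappa(\theta-m^{-1/4})_+^r$, so $\theta\ge\beta$ implies $s\ge\beta^2$. If $S$ comes last in the order of Section 3.1 and $m^{-1/4}\ll\theta\ll1$, then $s^2\sim\kappa\theta^r$.*

*(c) $\sup_t|\mathbb P(R\le ts)-\Phi(t)|\le Cm^{-2/5}/s$.*

*(d) If $\gamma\in(0,1)$ is fixed and $\theta\ge\beta$, then $\mathbb P\big(R>\sqrt{2(1-\gamma)\Lambda}\,s\big)\ge e^{-(1-\gamma^2)\Lambda}$.*

*Proof.* In the unsorted model $R\sim\mathcal N(0,\theta)$, and all claims are immediate.

In the sorted model, (a) is Hoeffding's inequality and (c) is the Berry–Esseen inequality. For (b), let $g_j$ be the $j$th smallest of the numbers $\sqrt m|w_i|$. Regularity gives $|G(g_j)-j/m|\le m^{-1/4}$. Since $G(t)\le\sqrt{2/\pi}\,t$,

$$
s^2\ge\frac1m\sum_{j\le\theta m}g_j^2\ge\frac\pi2\int_0^\theta(t-m^{-1/4})_+^2\,dt=\frac\pi6(\theta-m^{-1/4})_+^3.
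$$

The matching upper estimate follows from $G(t)\sim\sqrt{2/\pi}\,t$ at zero. Kolmogorov's bound gives (d), because $\sqrt\Lambda\,m^{-2/5}\beta^{-2}\to0$. ∎

**Lemma A.2.** *The conditional perceptron of level $\Lambda$ has error at most $e^{-\Lambda}$ and $\mathbb EQ\ge(1-o(1))q_\star(\Lambda)$. The joint law of its gap and its error indicator does not depend on the input.*

*Proof.* Apply Lemma A.1(a) at the moment of exit to obtain the error bound. The last claim holds because the law of $(w_jx_j)_j$ does not depend on $x$.

For the gap, fix $\gamma>0$ and consider a checkpoint with unread fraction $\theta\in[\beta,\Lambda^{-1/4}]$. Write $z=P+R$ for the full field. Condition (1) holds at this checkpoint if $|z|>(1+\gamma)\sqrt{2\Lambda}\,s$ and $|R|\le\gamma\sqrt{2\Lambda}\,s$.

Apply Lemma A.1 to the scheme that always stops at this checkpoint. Outside a negligible event, the condition on $R$ holds and $s^2\le(1+\gamma)\kappa\theta^r$. Since $z$ is standard Gaussian, uniformly over these checkpoints,

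$$
\mathbb P(Q\ge\theta)\ge\mathbb P(\Theta>\theta)-\beta,\qquad\Theta\triangleq\Big(\frac{Z^2}{2(1+\gamma)^3\kappa\Lambda}\Big)^{1/r}.
$$

The checkpoints have spacing at most $\beta$. Summing over them gives

$$
\mathbb EQ\ge\mathbb E\min\{\Theta,\Lambda^{-1/4}\}-O(\beta)=\big((1+\gamma)^{-3/r}-o(1)\big)q_\star(\Lambda).
$$

Let $\gamma\downarrow0$. ∎

### A.2 Undecided neurons

Consider any scheme, for a neuron or a network. Order the neurons by layer and then by index. Let $\mathcal G_u$ be generated by $\mathcal T$ and all rows preceding neuron $u$. The true input of $u$ is $\mathcal G_u$-measurable.

Split the true field of $u$ as $z_u=P_u+R_u$ into its read and unread parts. Put $a_u=\operatorname{sgn}z_u$ and $s_u^2=\operatorname{Var}(R_u\mid\mathcal G_u)$, and let $Q_u$ be the unread fraction of row $u$.

Fix $\gamma\in(0,1)$, and set $t_0=\sqrt{2(1-\gamma)\Lambda}$ and $p_0=e^{-(1-\gamma^2)\Lambda}$.

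- Neuron $u$ is *thin* if its row is regular and $Q_u\ge\beta$. This event lies in $\mathcal T$.
- It is *undecided* if it is thin and $|P_u|\le t_0s_u$. This event lies in $\mathcal G_u$.

**Lemma A.3.** *If $u$ is undecided, both values of $a_u$ have probability at least $p_0$ given $\mathcal G_u$. Moreover, there is a negligible event $B_u$ such that*

$$
Q_u\le(1-\gamma)^{-3}\Big(\frac{z_u^2}{2\kappa\Lambda}\Big)^{1/r}+\beta+\mathbf 1\{u\text{ undecided}\}+\mathbf 1_{B_u}. \tag{5}
$$

*Proof.* The first claim follows from Lemma A.1(d) and symmetry.

Let $B_u$ be the event that the row is irregular or $|R_u|>\gamma t_0s_u$. It is negligible, uniformly in $u$, by Lemma A.1(a). Inequality (5) is trivial unless $u$ is thin, $u$ is not undecided, and $B_u$ fails. In that case $|z_u|\ge(1-\gamma)t_0s_u$, so

$$
\kappa(Q_u-m^{-1/4})^r\le s_u^2\le\frac{z_u^2}{2(1-\gamma)^3\Lambda}.
$$

Since $m^{-1/4}\le\beta$, this gives (5). ∎

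### A.3 Proof of Theorem 3.1

Take $\Lambda=\log(1/\delta)$. Lemma A.2 gives achievability.

For any scheme with error at most $\delta$, Lemma A.3 shows that the neuron is undecided with probability at most $\delta/p_0=e^{-\gamma^2\Lambda}$. Taking expectations in (5) gives $\mathbb EQ\le((1-\gamma)^{-3}+o(1))q_\star(\Lambda)$. Let $\gamma\downarrow0$.

For spherical $w$ and Gaussian $x$, the full field is again standard Gaussian. The unread part is conditionally Gaussian with variance $\sum_{j\in S}w_j^2$. Also, $w$ is a Gaussian row divided by its norm, and that norm is within $m^{-1/4}$ of one outside a negligible event. Lemma A.1 therefore holds with $\kappa$ multiplied by $1+o(1)$, and the rest of the proof is unchanged. ∎

## B Proofs of Results on Static Networks

### B.1 Decorrelation through depth

The overlap of $a,b\in\{\pm1\}^m$ is $\rho=a^\top b/m$. An independent Gaussian row gives them different signs with probability $\pi^{-1}\arccos\rho$. The next lemma is a quantitative form of the analysis of Jonasson et al. (2023) and Jonasson (2026).

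**Lemma B.1.** *Suppose that $\log L=m^{o(1)}$ and $k\le j\le L$. Pass two vectors $a\ne\pm b$ through the same $j$ independent Gaussian sign layers. Their final overlap satisfies*

$$
\mathbb E|\rho|\le\eta_k\triangleq(2/3)^k\log m+7m^{-1/8}.
$$

*Proof.* Put $t=1-|\rho|$, so that initially $t\ge2/m$. Each layer is an odd map, so at any step we may assume $\rho\ge0$. The number of disagreements after that step is $\operatorname{Bin}(m,g/2)$, where $g=\frac2\pi\arccos(1-t)\le1$.

We claim that $g\ge t^{2/3}$. With $x=t^{2/3}$, this is equivalent to $\sqrt2\sin(\pi x/4)/x^{3/4}\le1$. The ratio equals one at $x=1$. Its logarithmic derivative is $(\vartheta\cot\vartheta-3/4)/x$, where $\vartheta=\pi x/4$. This is positive on $(0,1]$ because $\vartheta\cot\vartheta\ge\pi/4$, which proves the claim.

The binomial mean is thus at least $m^{1/3}/2$. By Chernoff's bound, the relative deviation from the mean exceeds $m^{-1/8}$ with probability at most $2e^{-m^{1/12}/6}$. Otherwise, the new value $t'$ is at least $(1-m^{-1/8})g$, and

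$$
\log(1/t')\le\tfrac23\log(1/t)+2m^{-1/8}.
$$

Iterating gives $|\rho|\le\log(1/t)\le(2/3)^j\log m+6m^{-1/8}$ after $j$ layers. The total failure probability is at most $2Le^{-m^{1/12}/6}\le m^{-1/8}$. ∎

### B.2 Proof of Proposition 4.1

Resample the signs of the specified weights, and let $f'$ be the new output. The scheme's answer does not depend on these signs. Conditioning on everything else and applying Cauchy–Schwarz gives $(\mathbb E[\hat ff])^2\le\mathbb E[ff']$.

A first-layer neuron has fields $P+R$ and $P+R'$ in the two networks, where $P,R,R'$ are independent given the magnitudes. With probability tending to one, its row is regular, $\operatorname{Var}P\in[1/2,2]$, and $s^2=\operatorname{Var}R\sim\frac\pi6m^{-3/5}$. The Berry–Esseen inequality then gives

$$
\mathbb P(|P|\le s)\ge cs,\qquad\mathbb P(R>s)=\mathbb P(R'<-s)\ge1/10.
$$

So the two activations disagree with probability at least $cm^{-3/10}$. They agree with probability at least $1/2$, being conditionally independent and identically distributed.

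The rows are independent, so the two first-layer vectors are neither equal nor opposite with probability tending to one. Lemma B.1 gives $\mathbb E[ff']\le\eta_{L-1}+o(1)=o(1)$. ∎

## C Proofs of Results on Adaptive Networks

### C.1 Proof of Theorem 5.1

Take $\Lambda=\log\log(1/\delta)$.

**Step 1: Achievability.** Set $p=\beta^2/(100\log(1/\delta))$ and $p_\ell=p^{2^{L-\ell}}$. Note that $\log(1/p)\sim\Lambda$. Make a forward pass with conditional perceptrons of level $\log(1/p_\ell)$ in layer $\ell$, obtaining vectors $\hat a^{(\ell)}$. If $|y^\top\hat a^{(L)}|\ge\beta$, return the sign of this score. Otherwise, evaluate the network exactly.

The second option has probability at most $\beta$. Each $\hat a^{(\ell-1)}$ is independent of $W^{(\ell)}$, so Lemma A.2 gives the expected gap in (4).

Let $d_\ell$ be the fraction of coordinates on which $a^{(\ell)}$ and $\hat a^{(\ell)}$ differ, with $d_0=0$. Given the earlier layers, the coordinates of layer $\ell$ differ independently, each with probability at most

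$$
\tfrac2\pi\arcsin\sqrt{d_{\ell-1}}+p_\ell\le\sqrt{d_{\ell-1}}+p_\ell.
$$

We have $\sqrt{3p_{\ell-1}}+p_\ell=(\sqrt3+1)p_\ell$ and $p_\ell=m^{-o(1)}$. Induction and Hoeffding's inequality show that $d_\ell\le3p_\ell$ for all $\ell$, except with probability $\exp(-m^{1-o(1)})$.

Condition on hidden weights for which this holds. The true and approximate output scores are jointly Gaussian, with unit variances and correlation $\rho\ge1-6p$. The probability of exiting with the wrong sign is at most

$$
\exp\Big(-\frac{\rho^2\beta^2}{24p}\Big)\le\exp\Big(-\frac{\beta^2}{50p}\Big)=\delta^2.
$$

The total error is therefore at most $\delta$.

**Step 2: Converse for $L=1$.** Given $\mathcal T$, the hidden activations are independent and the set of undecided neurons is known. Let $M$ and $\sigma^2$ be the conditional mean and variance of $y^\top a^{(1)}$.

Let $E\in\mathcal T$ be the event that at least $\beta m$ neurons are undecided, $y$ is regular, and $|M|\le\Lambda$. On $E$, the calculation in Lemma A.1(b), applied to $y$, gives

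$$
\sigma^2\ge p_0\sum_{u\text{ undecided}}y_u^2\ge p_0\beta^4.
$$

By the Berry–Esseen inequality, both values of $f$ then have conditional probability at least

$$
\Phi\big(-\Lambda^5p_0^{-1/2}\big)-m^{-2/5+o(1)}.
$$

This exceeds $\sqrt\delta$, because $\Lambda^{10}/p_0=\Lambda^{10}(\log(1/\delta))^{1-\gamma^2}=o(\log(1/\delta))$ and $\delta=m^{-o(1)}$. A scheme with error at most $\delta$ must therefore have $\mathbb P(E)\le\sqrt\delta$, which is negligible.

Since $\mathbb EM^2\le1$, we also have $\mathbb P(|M|>\Lambda)\le\beta$. The expected fraction of undecided neurons is thus $O(\beta)$. Average (5), take expectations, and let $\gamma\downarrow0$. ∎

### C.2 Proof of Theorem 5.2(a)

From now on, $\Lambda=\log N$. Use conditional perceptrons of level $(1+\alpha/4)\Lambda$. Stop and guess if another read would violate the required gap.

Consider an ideal run with no budget, in which every neuron receives its true input. By Lemma A.2, some neuron errs with probability at most $N^{-\alpha/4}$. By the same lemma and conditioning layer by layer, the $N$ gaps are independent, with mean at least $(1-\alpha/2)q_\star$. Their average is below $(1-\alpha)q_\star$ with probability at most $e^{-N\alpha^2q_\star^2/2}$.

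Outside these two events, the actual run coincides with the ideal run. ∎

### C.3 Proof of Theorem 5.2(b)

By (3), we can choose an integer $k$ with $k/\log\Lambda\to\infty$ and $k=o(Lq_\star)$. Set

$$
\eta=\eta_k,\qquad h=\eta^{1/8},\qquad\nu=\mathbb P(|Z|\le h).
$$

Then $\eta$ and $h$ are negligible, $h\ge m^{-1/64}$, and $\nu\ge h/2$.

Let $f^u$ be the output when the activation of neuron $u$ is negated and all later layers are recomputed. For a neuron $v$ in a later layer, let $z_v^u$ be its field in that computation. Let $f^{uv}$ be the output when the activation of $v$ is then negated as well. Define

$$
I_{uv}=\mathbf 1\{|z_v^u|\le h\},\qquad X_{uv}=I_{uv}-\nu,\qquad Y_{uv}=I_{uv}f^{uv}.
$$

These quantities depend on the network alone, not on the scheme.

**Lemma C.1.** *Let $\ell+k<\ell'\le L-k$. Restrict $X$ and $Y$ to $u$ in layer $\ell$ and $v$ in layer $\ell'$. The operator norms of these $m\times m$ matrices satisfy*

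$$
\mathbb E\|X\|+\mathbb E\|Y\|\le C\eta^{1/4}m.
$$

*Proof.* For any real matrix $D$,

$$
\|D\|^4\le\operatorname{tr}\big((DD^\top)^2\big)=\sum_{u,u',v,v'}D_{uv}D_{u'v}D_{uv'}D_{u'v'}.
$$

For $D=X$ or $D=Y$, the terms with $u=u'$ or $v=v'$ contribute at most $2m^3\le\eta m^4$. It suffices to show that every other term has expectation $O(\eta)$.

We use the following fact. A centered Gaussian vector in $\mathbb R^4$ with unit variances and correlations bounded in absolute value by $\rho_0$ is within $C\rho_0$ of a standard Gaussian vector in total variation. For $\rho_0\le1/6$, this follows from Pinsker's inequality, since the relative entropy is $-\frac12\log\det\Sigma=O(\rho_0^2)$. For larger $\rho_0$ it is trivial.

*The matrix $X$.* Negating $u$ and negating $u'$ give layer-$\ell$ vectors at Hamming distance two. By Lemma B.1, their overlap $\rho$ at layer $\ell'-1$ has $\mathbb E|\rho|\le\eta$. Given the layers before $\ell'$, the four fields $z_v^u,z_v^{u'},z_{v'}^u,z_{v'}^{u'}$ are Gaussian with unit variances and correlations $0$ or $\rho$. If they were independent, the product of the four entries of $X$ would have mean zero. Its expectation is therefore $O(\eta)$.

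*The matrix $Y$.* Condition on the layers up to and including $\ell'$, which fixes the four indicators. Except with probability $2\eta$, the two perturbed computations have overlap at most $1/2$ in absolute value at layer $\ell'$. Negating $v$ or $v'$ in each then gives four vectors, no two of which are equal or opposite.

At least $k$ independent layers remain. By Lemma B.1, each of the six final overlaps has expected absolute value at most $\eta$. Apply the Gaussian fact to the four readout scores. The product of the four outputs has conditional expectation $O(\eta)$, as required. ∎

Now fix a scheme and put

$$
H=\hat f\,\mathbf 1\{Q\ge(1+\alpha)q_\star\}.
$$

This variable is $\mathcal T$-measurable. We write $\simeq$ for equality up to a negligible term, and prove $\mathbb E[Hf]\simeq0$ in four steps.

**Step 1: A large gap forces many undecided neurons.** Choose $\gamma$ with $(1-\gamma)^{-3}\le1+\alpha/4$.

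The true fields $z_u$ are independent standard Gaussians, since every activation vector has norm $\sqrt m$. By Chebyshev's inequality, the average of $(z_u^2/(2\kappa\Lambda))^{1/r}$ is at most $(1+N^{-1/4})q_\star$ outside a negligible event. By Markov's inequality, the average of $\mathbf 1_{B_u}$ is at most $\beta$ outside a negligible event. Averaging (5) shows that, outside these events, $H\ne0$ implies that at least $\alpha q_\star N/2$ neurons are undecided.

Let $n=\lceil\beta N\rceil$, and define two sets of neurons.

- $V$ consists of the last $n$ thin neurons in layers $1,\dots,L-k$. If there are fewer than $n$, set $U=V=\emptyset$.
- Otherwise, $U$ consists of the first $n$ undecided neurons that lie more than $k$ layers before every element of $V$. If there are fewer than $n$, take all of them.

The set $V$ is $\mathcal T$-measurable, and $\{u\in U\}\in\mathcal G_u$. Every undecided neuron is thin. Hence $|U|=|V|=n$ whenever at least $2n+(2k+1)m$ neurons are undecided, and this number is $o(q_\star N)$. It follows that

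$$
\mathbb E[Hf]\simeq n^{-1}\mathbb E\big[Hf\,|U|\big]. \tag{6}
$$

**Step 2: Passing to counterfactual outputs.** For $u\in U$, let $\mu_u$ be the law of $a_u$ given $\mathcal G_u$, and put $\lambda_u=\mu_u(-a_u)/\mu_u(a_u)$. By Lemma A.3, on the event $\{u\in U\}$,

$$
\mathbb E[\lambda_u\mid\mathcal G_u]=1,\qquad\mathbb E[\lambda_u^2\mid\mathcal G_u]\le1/p_0.
$$

Let $\mathcal H_u$ be generated by $\mathcal T$ and all rows other than $u$. Given $\mathcal H_u$, the law of $a_u$ is still $\mu_u$. There is also an $\mathcal H_u$-measurable function $F$ with $f=F(a_u)$ and $f^u=F(-a_u)$. Summing over the two values of $a_u$ gives $\mathbb E[f^u\mid\mathcal H_u]=\mathbb E[\lambda_uf\mid\mathcal H_u]$ on $\{u\in U\}$. Therefore

$$
\mathbb E\Big[H\sum_{u\in U}f^u\Big]-\mathbb E\big[Hf\,|U|\big]=\mathbb E\Big[Hf\sum_{u\in U}(\lambda_u-1)\Big].
$$

The variables $\mathbf 1\{u\in U\}(\lambda_u-1)$ are martingale differences in the order of the neurons. Their sum has second moment at most $n/p_0$, so the right side is at most $\sqrt{n/p_0}$ in absolute value. After division by $n$ this is negligible, because $np_0\ge\beta N^{\gamma^2}$.

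Since $|V|=n$ whenever $U\ne\emptyset$, combining this with (6) gives

$$
\mathbb E[Hf]\simeq n^{-2}\,\mathbb E\Big[H\sum_{u\in U}\sum_{v\in V}f^u\Big]. \tag{7}
$$

**Step 3: Applying the norm bounds.** By the definitions of $X$ and $Y$,

$$
\nu f^u=I_{uv}(f^u-f^{uv})+Y_{uv}-X_{uv}f^u. \tag{8}
$$

Substitute (8) into (7). Within one pair of layers, the sums of $Y_{uv}$ and of $X_{uv}f^u$ over $U\times V$ are bilinear forms in vectors of norm at most $\sqrt m$. They are bounded in absolute value by $m\|Y\|$ and $m\|X\|$, whatever the sets $U$ and $V$ are.

There are at most $L^2$ pairs of layers, and Lemma C.1 applies to every pair that can meet $U\times V$. The last two terms of (8) therefore contribute at most

$$
\frac{CN^2\eta^{1/4}}{\nu n^2}\le\frac{Ch}{\beta^2}
$$

to (7) in absolute value. This is negligible.

**Step 4: A thin neuron is nearly unbiased close to its threshold.** Fix $u$ and a neuron $v$ in a later layer, and condition on $\mathcal H_v$. This determines $H$ and the event $\{u\in U,\,v\in V\}$, because $\mathcal G_u\subseteq\mathcal H_v$. It also determines the outputs $F_+$ and $F_-$ obtained by negating $u$ and setting the activation of $v$ to $+1$ or $-1$. We have

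$$
f^u-f^{uv}=(F_+-F_-)\operatorname{sgn}z_v^u.
$$

Suppose that $v\in V$, so that $v$ is thin. Its input in the perturbed computation is $\mathcal H_v$-measurable. By Lemma A.1(b) and (c), the conditional distribution function of $z_v^u$ is uniformly within $Cm^{-2/5}\beta^{-2}$ of that of a Gaussian with standard deviation at least $\beta^2$. The density of such a Gaussian is $\beta^{-4}$-Lipschitz, whatever its mean. Comparing the intervals $[0,h]$ and $[-h,0)$ gives

$$
\big|\mathbb E[I_{uv}\operatorname{sgn}z_v^u\mid\mathcal H_v]\big|\le C\big(h^2\beta^{-4}+m^{-2/5}\beta^{-2}\big).
$$

Since $|U||V|\le n^2$, the first term of (8) contributes at most

$$
C\big(h\beta^{-4}+m^{-2/5}h^{-1}\beta^{-2}\big)
$$

to (7) in absolute value. This is negligible, because $h$ is negligible and $h\ge m^{-1/64}$. Hence $\mathbb E[Hf]\simeq0$. ∎

### C.4 Proof of Corollary 5.3, and the depth condition

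Fix $\alpha\in(0,1)$. For a scheme with error at most $\delta$, let $\omega=\mathbb P(Q\ge(1+\alpha)q_\star)$. Then $\mathbb E[Hf]\ge\omega-2\delta$, so Theorem 5.2(b) gives $\omega\le2\delta+o(q_\star)$. Consequently,

$$
\mathbb EQ\le\omega+(1-\omega)(1+\alpha)q_\star\le2\delta+(1-2\delta)(1+\alpha)q_\star+o(q_\star).
$$

For the other direction, guess without reading anything with probability $2\delta-2N^{-c}$, and otherwise run the scheme of Theorem 5.2(a). The error is at most $\delta$, and the expected gap is at least $2\delta+(1-2\delta)(1-\alpha)q_\star-o(q_\star)$. Let $\alpha\downarrow0$. ∎

To see that some depth is necessary, suppose that $Lq_\star$ stays bounded. Use the lossless scheme on the first $L-1$ layers, and read a fixed half of each row in the last layer. The gap is at least $(1-1/L)(1-\alpha)q_\star+(1-o(1))/(2L)$, which exceeds $(1+\alpha)q_\star$ for small fixed $\alpha$. Given correct inputs, the last-layer neurons err independently with probability tending to $1/4$. The output error thus tends to $\pi^{-1}\arccos(1/2)=1/3$, so the conclusion of Theorem 5.2(b) fails.

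## D Related Work

**Pruning and early exit with guarantees.** The conditional perceptron, the overlap constant $\tau_q$, and the depth recursion for static pruning come from Koyuncu (2026). That paper also studies exits through distilled linear heads. Such heads lie outside our access model, so its deep achievability bound and our converse concern different classes of schemes.

**Early termination of inner products.** Rule (1) is a form of stochastic curtailment (Lan et al., 1982). Pelossof and Ying (2012) apply sequential boundaries to linear predictors and bound the stopping time when the summands have a drift. SnaPEA (Akhlaghi et al., 2018) terminates ReLU accumulations whose outputs are known or predicted to be zero.

The closest algorithm is that of Luquet de Saint-Germain et al. (2026). They sort the weights of sign neurons by magnitude and test calibrated thresholds at checkpoints. On trained networks, they find that sorting matters substantially and that errors cascade across layers. They give a deterministic safe stopping rule and evaluate their statistical rules experimentally. Our results prove that this kind of procedure is first-order optimal for random networks.

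**Query complexity.** Exact evaluation of one threshold function is studied by Deshpande et al. (2013). Li et al. (2024, Proposition B.17) show that decreasing magnitude is an optimal order for exact evaluation under uniform inputs. General links between sensitivity and query complexity are due to O'Donnell et al. (2005) and Schramm and Steif (2010). Our setting requires the exact size of a vanishing fraction of unread variables, for which we use a different argument. The passage from four-cycle counts to control of all rectangles in Lemma C.1 and Step 3 is the standard quasirandomness argument (Chung et al., 1989).

**Deep random sign networks.** Das et al. (2019) use decorrelation through depth to prove statistical-query lower bounds for learning these networks. Jonasson et al. (2023) prove noise sensitivity through the Markov chain of Hamming distances. Jonasson (2026) treats biases and works at the $\log\log m$ depth scale that appears in Lemma B.1. These works perturb the input independently of the weights. In Theorem 5.2, the algorithm chooses where the uncertainty lies after inspecting the network.
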